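# Price of Ownership for Allocating a Resource of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair Subset Sum Problem, $k$ agents consume a bounded resource in indivisible portions (items), and the utility of an agent is the total weight it receives. The items are either shared by all agents or owned separately. We ask how much of the maximin value of shared items is lost if the owners have to be chosen before the capacity is known. The decision maker sees all items and prepares $r$ assignments of owners, called plans, of which the best is used once the capacity is revealed. We call the worst-case ratio between the two maximin values the *Price of Ownership*.

We determine this price exactly for one plan, up to an additive constant for two, and up to a constant factor for every larger number. It is $k$ for one plan, $k/2+O(1)$ for two plans, $\Theta\big((k/r)/\log(k/r)\big)$ for $3\le r\le k/2$, and bounded beyond that. Thus a second plan only halves the price, while a third one changes its order of growth. For a single plan drawn at random, independently of the capacity, the price in expectation is $\Theta(\sqrt k)$.

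## 1 Introduction

Responsibility for tasks is often distributed long before the means to carry them out are known. Candidate projects, for instance, are assigned to departments first, and the budget is approved later. Only then is a selection made, and each department can be funded only for its own projects. An assignment that allows a balanced selection under one budget may rule it out under another.

A natural model is the *Fair Subset Sum Problem* (FSSP) of Nicosia, Pacifici and Pferschy [9]. It comes in two scenarios. With *shared items* any agent can be given any item, while with *separate items* every item has an owner. In [9] the two are analyzed side by side, and the owners are part of the input. Here we ask how well the second scenario can imitate the first when the owners may be chosen.

For a known capacity nothing is lost, since each agent can be made the owner of its part of a shared maximin solution. This fails as soon as the capacity may vary. Take two agents and items of weight $1,1,2$. At capacity $2$ the unit items must have different owners, whereas at capacity $4$ they should have the same owner.

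In this paper we measure the loss that such conflicts cause to the worst-off agent. We also study how far it can be reduced by keeping a few alternative assignments ready, or by randomizing.

### 1.1 Related literature

The Price of Fairness compares the total utility of a fair solution with that of a system optimum [4, 6]; see [5] for more recent tight bounds. For FSSP with two agents it is bounded in [9], in both scenarios, in terms of the largest item weight. Our indicator instead compares the maximin values of the two scenarios with each other. To our knowledge it has not been studied before.

The closest work concerns *online machine covering*, where arriving jobs are assigned to $k$ identical machines so as to maximize the least load. The optimal deterministic competitive ratio is $k$ (Woeginger [10]). With randomization, Azar and Epstein [3] proved the bounds $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$; see [1] for an overview and for random arrival orders. If an online algorithm with ratio $\rho$ is run on our items in nondecreasing order, Lemma 2 below turns its output into a plan with ratio at most $2\rho$.

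Our result for one plan is an adaptation of the deterministic bound, and Example 5 is essentially its classical worst-case instance. The use of rapidly growing weights in lower bounds also comes from online scheduling. For random plans, the transfer from [3] gives $O(\sqrt k\log k)$. We remove the logarithm and show that $\Omega(\sqrt k)$ holds even though all items are visible. Our construction uses this visibility, so it does not improve the online bound. We know of no counterpart of the results for two or more plans, which are our main contribution.

Keeping several solutions and selecting one afterwards was studied by Albers and Hellwig [2] for online makespan minimization, and by Gupta, Moondra and Singh [8] when the fairness objective is unknown. Disser et al. [7] consider a single agent packing a knapsack of unknown capacity.

The remainder is structured as follows. Section 2 defines the problem and lists the results. Section 3 collects the tools common to all proofs. Section 4 treats one, two and more plans, then lotteries, and finally items of bounded weight. Section 5 closes with some open questions.

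## 2 Notation and problem statement

An instance consists of $k\ge2$ agents and $n$ items with weights $0<w_1\le\dots\le w_n$. We write $W_q=w_1+\dots+w_q$, with $W_q=0$ for $q\le0$. The symbol $\log$ denotes the binary logarithm.

A *solution* for capacity $c$ consists of $k$ disjoint sets of items (bundles), one per agent, of total weight at most $c$. Its *value* is the least weight of a bundle. The largest value of a solution is denoted by $M(c)$. This is the maximin value of FSSP with shared items.

### 2.1 The Price of Ownership

A *plan* $\pi$ assigns an owner to every item. Let $M_\pi(c)$ be the largest value of a solution in which each agent receives only items it owns. This is the maximin value of FSSP with separate items. We define

$$
\mathrm{PoO}_r=\sup_I\ \min_{\pi_1,\dots,\pi_r}\ \sup_c\ \frac{M(c)}{\max_j M_{\pi_j}(c)},
\qquad
\mathrm{PoO}_L=\sup_I\ \inf_{\mu}\ \sup_c\ \frac{M(c)}{\mathbb E_{\pi\sim\mu}\,M_\pi(c)} .
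$$

Here $I$ ranges over the instances with $k$ agents, $c$ over the capacities with $M(c)>0$, and $\mu$ over the *lotteries*, i.e. probability distributions on plans. A zero denominator gives an infinite ratio.

As in [9], we also consider a bound $\alpha\in(0,1]$ on the weight of an item relative to the capacity. We write $\mathrm{PoO}_r(\alpha)$ and $\mathrm{PoO}_L(\alpha)$ when only capacities $c\ge w_n/\alpha$ are admitted.

### 2.2 Summary of results

Table 1 lists our bounds. All hidden constants are absolute, and no bound depends on $n$. For $r>k/2$ the price is $O(1)$.

**Table 1.** Bounds on the Price of Ownership for $k$ agents.

| | Lower bound | Upper bound |
|---|---|---|
| one plan | $k$ (Ex. 5) | $k$ (Thm. 6) |
| two plans | $\lfloor k/2\rfloor$ (Ex. 7) | $\lceil k/2\rceil+4$ (Thm. 8) |
| $3\le r\le k/2$ plans | $\dfrac{k/r}{4\log(k/r)}$ (Ex. 9) | $O\Big(\dfrac{k/r}{\log(k/r)}\Big)$ (Thm. 11) |
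| lottery | $\lfloor\sqrt k\rfloor/2$ (Ex. 12) | $4\sqrt{2k}+4\log k+10$ (Thm. 13) |

Except possibly for two plans, these orders of growth persist for every $\alpha\ge2/k$. In contrast, for $\alpha<1/k$ one plan achieves the ratio $1/(1-k\alpha)$ (Theorem 14).

## 3 General results

We first replace the capacity constraint by a condition on initial segments of the list of items.

A *level* is a positive number of the form $t=M(c)$. An instance has finitely many levels. Let $m(t)$ be the least $m$ such that items $1,\dots,m$ contain $k$ disjoint bundles of weight at least $t$ each. The index $i=m(t)-k+1$ is the *pivot* of $t$, and the items $i,\dots,i+k-1$ form its *window*. Both $m(t)$ and the pivot are nondecreasing in $t$.

**Lemma 1.** *Let $t=M(c)>0$ have pivot $i$. Then*

$$
\sum_{q=i}^{i+k-1}\max\{w_q,t\}\le c \tag{1}
$$

*and*

$$
\sum_{q=i}^{i+k-1}\max\{t-w_q,0\}\le W_{i-1}. \tag{2}
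$$

*In particular,*

$$
jt\le W_{i+j-1}\qquad\text{for } j=1,\dots,k. \tag{3}
$$

*Proof.* Let $p$ be the number of items lighter than $t$. In a solution of value $t$, let $h$ bundles contain an item of weight at least $t$. Then $c\ge(k-h)t+w_{p+1}+\dots+w_{p+h}$. The other $k-h$ bundles lie in $\{1,\dots,p\}$. Together with the single items $p+1,\dots,p+h$ they show that $m(t)\le p+h$. Moving the window up until it ends at $p+h$ does not decrease the left side of (1), and turns it into the lower bound on $c$ just stated. This proves (1).

Each of the $k$ bundles defining $m(t)$ contributes at least $t$ to $\sum_{q\le m(t)}\min\{w_q,t\}$. Hence $kt\le W_{i-1}+\sum_{q=i}^{i+k-1}\min\{w_q,t\}$, which is (2). Keeping only the first $j$ terms of (2) gives (3). ∎

We say that a plan *offers $\tau$ at level $t$* if every agent owns weight at least $\tau$ among items $1,\dots,m(t)$. It then offers $\tau$ at all higher levels too.

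**Lemma 2.** *If $\pi$ offers $\tau$ at level $t=M(c)$ and $0<\tau\le t/2$, then $M_\pi(c)\ge\tau$.*

*Proof.* Give each agent an inclusion-minimal set of its items in $\{1,\dots,m(t)\}$ of weight at least $\tau$. A minimal set with two or more items weighs less than $2\tau\le t$. So the bundles heavier than $t$ are distinct single items of index at most $m(t)$. The total weight is therefore at most the left side of (1). ∎

The *round robin* plan gives item $q$ to agent $q \bmod k$.

**Lemma 3.** *At a level with pivot $i$, round robin offers $\max\{w_i,W_i/k\}$.*

*Proof.* Every agent owns an item $q$ of the window, and hence the weight $w_q+w_{q-k}+\dots\ge\max\{w_q,W_q/k\}$. ∎

### 3.1 Critical levels

Fix $R\ge2$. A level $t$ with pivot $i$ is *critical* if

$$
w_i<t/R\qquad\text{and}\qquad W_i<kt/R. \tag{4}
$$

By Lemmas 2 and 3, round robin achieves value at least $t/R$ whenever $t=M(c)$ is not critical.

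Let $t_1$ be the least critical level, and let $t_{a+1}$ be the least critical level that is at least $2t_a$, as long as one exists. We call these levels *representatives* and denote their pivots by $i_a$. Every critical level lies in some interval $[t_a,2t_a)$.

### 3.2 Block instances

Apart from Example 5, our lower bounds come from one family of instances $I(s,B)$. For $b=1,\dots,B$, block $b$ consists of $s$ items of weight $\Lambda^b$. Block $B+1$ consists of $k-1$ items of weight $\Lambda^{B+1}$. Here $\Lambda>n$, and we put $\varepsilon=n/\Lambda$, which can be made arbitrarily small.

The blocks below $b$ weigh at most $\varepsilon\Lambda^b$ in total. Consequently, a solution for capacity $W_m$ contains from each block at most as many items as $\{1,\dots,m\}$ does.

For $b\le B$ let $c_b=W_{bs+k-1}$. Giving block $b$ to one agent and one of the next $k-1$ items to each other agent shows that $M(c_b)\ge s\Lambda^b$. For a given plan $\pi$ and $b\le B$ we define two numbers:

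- the *defect* $d_b\in\{0,\dots,s-1\}$ is $s$ minus the number of agents owning an item of block $b$;
- the *yield* $y_b$ is the least positive integer with $M_\pi(c_b)\le(y_b+\varepsilon)\Lambda^b$.

**Lemma 4.** *The following hold for every plan.*

*(a) If $s\le k-1$, $b<B$ and $y_b\ge2$, then $d_b>d_{b+1}$.*

*(b) If $Bs\le k$, then $y_1y_2\cdots y_B\le s$.*

*Proof.* Let $D_b$ be the total defect of those blocks among $b+1,\dots,B$ that lie entirely within the first $bs+k-1$ items. At capacity $c_b$, at most $k-1-D_b$ agents can receive an item from a block above $b$. So at least $1+D_b$ agents receive none. If $y_b\ge2$, each of them must own at least $y_b$ items of block $b$, and therefore

$$
(1+D_b)\,y_b\le s,\qquad d_b\ge(1+D_b)(y_b-1). \tag{5}
$$

The second inequality also holds for $y_b=1$.

In case (a) we have $D_b\ge d_{b+1}$, and the claim follows from (5).

In case (b) we have $D_b=d_{b+1}+\dots+d_B$. So (5) gives $1+D_{b-1}\ge(1+D_b)y_b$, and hence $1+D_b\ge y_{b+1}\cdots y_B$. Now apply the first inequality of (5) to the least $b$ with $y_b\ge2$, if there is one. ∎

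## 4 Price of Ownership for the fair subset sum problem

In each of the next four subsections we give an example for the lower bound first, and then construct the plans.

### 4.1 One plan

**Example 5.** Let $1\le s\le k$. Take $s$ items of weight $1$ and $k-1$ items of weight $H=k+1$. At capacity $s+(k-s)H$ the shared value is positive, and at most $k-s$ heavy items fit. A plan with a finite ratio must thus give the unit items to distinct agents. At capacity $s+(k-1)H$ such a plan has value at most $1$, since some agent owns no heavy item, while the shared value is $s$. Taking $s=k$ gives $\mathrm{PoO}_1\ge k$.

**Theorem 6.** *For every $k\ge2$ we have $\mathrm{PoO}_1=k$.*

*Proof.* By Lemma 3 and (3), round robin offers $W_i/k\ge t/k$ at every level $t$. Apply Lemma 2 with $\tau=t/k$. ∎

### 4.2 Two plans

**Example 7.** Let $s=\lfloor k/2\rfloor\ge2$ and consider $I(s,s+1)$ with $\varepsilon\le1/s$. Suppose that two plans achieve a ratio below $s/(1+\varepsilon)$. Say that a plan *serves* $b$ if $y_b\ge2$. Then each $b\le s$ is served by one of the two, and by Lemma 4(a) a plan serving $b$ has $d_b>d_{b+1}\ge0$.

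For $b<s$ consider the capacity $W_{(b-1)s+k}$. The shared value is at least $\Lambda^b$. Under a plan with $d_b+d_{b+1}>0$, at most $k-1$ agents can receive an item of block $b$ or above, so its value is at most $\varepsilon\Lambda^b$. Hence one of the two plans has $d_b=d_{b+1}=0$ and serves neither $b$ nor $b+1$. The other plan must serve both.

It follows that a single plan serves all of $1,\dots,s$. For this plan $d_1>d_2>\dots>d_{s+1}\ge0$, which contradicts $d_1\le s-1$. Letting $\varepsilon\to0$ gives $\mathrm{PoO}_2\ge\lfloor k/2\rfloor$.

To match this bound, we let two modified round robin plans take turns in treating the difficult levels.

**Theorem 8.** *For every $k\ge2$ we have $\lfloor k/2\rfloor\le\mathrm{PoO}_2\le\lceil k/2\rceil+4$.*

*Proof.* The lower bound is Example 7, and it is trivial for $k\le3$. Put $\sigma=\lceil k/2\rceil$ and $R=\sigma+4$. By Theorem 6 we may assume $k>R$, so $k\ge10$. By Lemma 2 it suffices to find two plans such that at each level $t$ one of them offers $t/R$.

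Call a level $t$ with pivot $i$ *hard* if $t>R\max\{w_i,W_i/(k+1)\}$. The pivots of hard levels are called *peaks* and are denoted by $p_1<p_2<\dots$. We put $p_0=0$.

Let $p$ be the pivot of a hard level $t$. From (3) and $2R\ge k+8$ we get

$$
W_p\ge t>Rw_p,\qquad w_{p+1}\ge2t-W_p>7t/R. \tag{6}
$$

Moreover $W_p<2t$, so (3) with $j=3$ gives $2w_{p+2}\ge3t-W_p>W_p/2$. Therefore

$$
W_q<(q-p+4)\,w_q\qquad\text{for all }q\ge p+2. \tag{7}
$$

This inequality also holds for $p=0$.

By (6) we have $W_{p+1}<\big(1+\frac{k+1}{7}\big)w_{p+1}<Rw_{p+1}$, so $p+1$ is not a peak. By (6) and (7), a peak $q\ge p+2$ satisfies $q-p+4>R$. Also $p_1>R$ by (6). Hence $p_a-p_{a-1}>\sigma$ for all $a$.

We now define the plans. *Zone* $a$ is the interval $(p_{a-1},p_a]$. Its *marks* are the indices $q\equiv p_a \pmod{k+1}$ with $p_{a-1}+\sigma<q\le p_a$. In particular $p_a$ is a mark. One plan uses the marks of the odd zones and the other those of the even zones. Each plan deals out the items cyclically, except that an item which is one of its marks goes to the owner of the preceding item.

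Two marks of the same plan are at least $k+1$ apart. This is clear within a zone, and the next mark of the same plan after $p_a$ exceeds $p_{a+1}+\sigma>p_a+k$. So in either plan every agent owns one of any $k+1$ consecutive items. It follows that the owner of item $q$ owns weight at least $W_q/(k+1)$ among items $1,\dots,q$.

A window with pivot $i$ is *clean* for a plan if none of $i+1,\dots,i+k-1$ is a mark of that plan. Its items then have distinct owners. Note that the window with pivot $p_a$ is clean for the plan of zone $a$. For a level $t$ with pivot $i$ we distinguish three cases.

- *Case 1: $t$ is hard.* Let $i=p_a$ and use the plan of zone $a$. By (6), the owners of $i+1,\dots,i+k-1$ own at least $t/R$ each. The remaining agent is the owner of $p_a$. It owns every mark $q$ of zone $a$, as well as $q-1$ and, if it exists, $q-k-1$.

  Let $Y$ be the total weight of these marks and their immediate predecessors. Let $q_0\le p_{a-1}+\sigma$ be the lowest mark of the zone minus $k+1$. Since $q$ and $q-1$ are the two heaviest items in $(q-k-1,q]$,
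  $$W_{p_a}-W_{q_0}\le\tfrac{k+1}{2}\,Y\le\big(\sigma+\tfrac12\big)Y .$$
  If $q_0\ge p_{a-1}+2$, then (7) gives $W_{q_0}<Rw_{q_0}$, so $W_{p_a}\le R\,(Y+w_{q_0})$. Otherwise (7) gives $W_{q_0}<6w_{p_{a-1}+2}\le3Y$, so $W_{p_a}\le RY$. In both cases the agent owns at least $W_{p_a}/R\ge t/R$.

- *Case 2: $t$ is not hard and its window is clean for some plan.* That plan offers $\max\{w_i,W_i/(k+1)\}\ge t/R$.

- *Case 3: the window is clean for neither plan.* Then $i$ lies in some zone $a$, and $i<p_a$. The window contains marks of two different zones, hence a mark larger than $p_a+\sigma$. So $j=p_a-i+1$ satisfies $2\le j\le\sigma-1$, and
  $$j(R-j)\ge\min\{2(\sigma+2),\,5(\sigma-1)\}\ge k+1 .$$
  By (6) and (3),
  $$W_{i-1}>W_{p_a}\Big(1-\frac jR\Big)\ge\frac{j(R-j)}{R}\,t\ge\frac{k+1}{R}\,t .$$
  In either plan every agent owns one of the items $i-1,\dots,i+k-1$. So both plans offer $W_{i-1}/(k+1)>t/R$. ∎

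### 4.3 Three or more plans

**Example 9.** Let $x=k/r\ge2$, $s=\lfloor x/(1+\log x)\rfloor\ge1$ and $B=\lfloor r\log s\rfloor+1$. Then $Bs\le rs(1+\log s)\le k$. By Lemma 4(b), a plan for $I(s,B)$ has $y_b\ge2$ for at most $\log s$ blocks. Given $r$ plans, some block $b$ therefore has yield $1$ in all of them. At capacity $c_b$ the ratio is at least $s/(1+\varepsilon)$. Hence
$$\mathrm{PoO}_r\ge s\ge \frac{x}{4\log x}.$$

The example suggests that one plan can handle logarithmically many conflicting levels at once. The next lemma shows that this is possible in every instance. We use the representatives of Section 3.1 and put $\tau_a=t_a/R$.

**Lemma 10.** *There is an absolute constant $R_0\ge256$ with the following property. Let $R\ge R_0$ and $\ell=\lfloor R\ln R/28\rfloor$. Let $A$ be a nonempty set of representatives whose pivots lie in $S=\{u,\dots,u+\ell-1\}$. Let $0\le z<u$ satisfy $W_z\le W_{u-1}/2$. Then there is a plan in which, for every $t_a\in A$, each agent owns weight at least $\tau_a$ among the items in $(z,m(t_a)]$.*

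*Proof.* Put $V=W_{u-1}$ and $J=1+2\ell/R$. An item in the window of $t_a$ is *light for $t_a$* if it weighs less than $\tau_a$. Let $j_a$ be the number of these items. By (2) and (4) we have $j_at_a/2\le W_{i_a-1}\le V+\ell\tau_a$, that is,

$$
j_a\le 2V/t_a+2\ell/R. \tag{8}
$$

We start from round robin, in which each agent owns exactly one item of each window. Whenever this item is light, or has been taken away, we *compensate* its round robin owner with a *packet*. A packet for $t_a$ is an inclusion-minimal set of weight at least $\tau_a$, made of items lighter than $\tau_a$. It weighs less than $2\tau_a$.

Call $t_a\in A$ *high* if $t_a\ge2V$, and *low* otherwise.

*High representatives.* Here $j_a\le J$ by (8). The *pool* of $t_a$ is
$$P_a=\{q:\ W_{q-1}\ge t_a/2,\ W_q<t_a\}.$$
The pools are pairwise disjoint because $t_{a+1}\ge2t_a$. Since $t_a/2\ge V$ and $t_a\le W_{i_a}$, we have $P_a\subseteq[u,i_a-1]$. Thus the sizes $s_a=|P_a|$ add up to at most $\ell$.

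All items up to $i_a$ are lighter than $\tau_a$. Hence $P_a$ weighs at least $t_a/2-2\tau_a\ge t_a/4$, and $s_a\ge R/4$. Discard from $P_a$ the items lighter than $t_a/(8s_a)$. Weight at least $t_a/8$ remains. From it we can form $\lfloor R/16\rfloor$ disjoint packets, each with at most $\lceil 8s_a/R\rceil\le12s_a/R$ items.

Process the high representatives in decreasing order, and let $Z$ be the set of items handed out in packets so far. At $t_a$, compensate with a packet from $P_a$ the round robin owner of every window item that is light for $t_a$ or belongs to $Z$. This takes at most $J+|Z|$ packets, and multiplies $J+|Z|$ by at most $1+12s_a/R$. So throughout the process

$$
J+|Z|\le J\,e^{12\ell/R}\le e^{14\ell/R}\le\sqrt R\le R/16, \tag{9}
$$

and enough packets are always available. Later steps use other pools, all below $i_a$. They touch neither the window of $t_a$ nor its packets. The claim thus holds for the high representatives. From now on $Z\subseteq S$ denotes the final set.

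*Low representatives.* These are supplied from the *reserve* $(z,u-1]$. The reserve weighs at least $V/2$ and meets no pool and no window of $A$. Its items are lighter than every $\tau_a$ with $t_a\in A$.

An item is *deficient* for a low $t_a$ if it lies in the window of $t_a$ and is light for $t_a$ or belongs to $Z$. Charge every deficient item to the largest low $t_a$ for which it is deficient, and give its round robin owner one packet for that $t_a$ from the reserve. This establishes the claim for all low representatives, provided that the reserve suffices. We count $2\tau_a$ for each item charged to $t_a$, and split the charged items into three groups.

- The items of $Z$ cost at most $\sqrt R\cdot4V/R$ in total, by (9).
- The items of $S$ charged to representatives $t_a<V/R$ cost at most $2\ell V/R^2$ in total.
- Every other charged item is light for its representative. If it lies beyond $S$, it is also in the window of the largest low representative and light for it, so it is charged to that one. If it lies in $S$, its representative is in $[V/R,2V)$. Hence at most $\log R+2$ representatives occur in this group. By (8), each of them accounts for at most $2\tau_aj_a\le4VJ/R$.

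The total is at most
$$V\Big(\frac4{\sqrt R}+\frac{2\ell}{R^2}+\frac{4J(\log R+2)}{R}\Big).$$
Since $\ell=O(R\log R)$ and $J=O(\log R)$, this is at most $V/2$ when $R_0$ is large enough. ∎

**Theorem 11.** *For $3\le r\le k/2$,*
$$\mathrm{PoO}_r=\Theta\Big(\frac{k/r}{\log(k/r)}\Big).$$
*For $r>k/2$ we have $\mathrm{PoO}_r=O(1)$.*

*Proof.* Let $3\le r\le k/2$. The lower bound is Example 9. For the upper bound, let $R\ge R_0$ be the least integer for which $\ell=\lfloor R\ln R/28\rfloor$ is at least $3k/(r-2)$. Since $3k/(r-2)\le9k/r$, we have $R=O\big((k/r)/\log(k/r)\big)$.

Cut the positive integers into consecutive segments of length $\ell$, and colour the segments cyclically with $r-1$ colours. Two segments of the same colour are separated by at least $3k$ indices. We build one plan for each colour.

Fix a colour, and go through its segments that contain the pivot of a representative, in increasing order. We apply Lemma 10 to each of them, with $A$ the set of all representatives whose pivot lies there. For the first segment we take $z=0$. For a later one, starting at $u$, we take $z=m(t)$, where $t$ is the largest representative of the previously treated segment.

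We check the condition on $z$. Let $i$ be the pivot of $t$. By (2) and (4) we have $k(t-w_z)\le W_{i-1}<kt/R$. Hence $w_z>t/R>W_i/k$, and
$$W_z\le W_i+(k-1)w_z<2k\,w_z .$$
Since $u>i+3k$, at least $2k$ items lie strictly between $z$ and $u$. They weigh at least $2k\,w_z$, so $W_z\le W_{u-1}/2$ as required.

The guarantees obtained for different segments of one colour involve disjoint ranges of items. They can therefore be combined in a single plan.

We use these $r-1$ plans together with round robin. At a level $t$ that is not critical, round robin achieves $t/R$. At a critical level $t\in[t_a,2t_a)$, one of the other plans offers $t_a/R>t/(2R)$, and Lemma 2 applies. Thus $\mathrm{PoO}_r\le2R$.

The last statement follows for $k\ge6$ because $\mathrm{PoO}_r$ is nonincreasing in $r$, and for $k<6$ from Theorem 6. ∎

### 4.4 Lotteries

**Example 12.** Let $s=B=\lfloor\sqrt k\rfloor$. By Lemma 4(b), every plan for $I(s,B)$ satisfies
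$$y_1+\dots+y_B\le B-1+y_1\cdots y_B<2B .$$
So under any lottery some block $b$ has expected yield less than $2$. At capacity $c_b$ the ratio is at least $s/(2+\varepsilon)$. Hence $\mathrm{PoO}_L\ge\lfloor\sqrt k\rfloor/2$.

**Theorem 13.** *For every $k\ge2$,*
$$\lfloor\sqrt k\rfloor/2\le\mathrm{PoO}_L\le4\sqrt{2k}+4\log k+10 .$$

*Proof.* Let $R$ be an even integer with $\sqrt{8k}\le R\le\sqrt{8k}+2$, and consider the representatives for this $R$. Let $f_a$ be the least index with $W_{f_a}>t_a/2$. We call $[f_a,m(t_a)]$ the *territory* of $t_a$.

Delete the items below $f_a$ from the bundles defining $m(t_a)$. Each bundle keeps weight at least $t_a/2$. So if a set of representatives has pairwise disjoint territories, a single plan offers $t_a/2$ at each of them.

Next we show that $f_{a+1}-f_a\ge R/2$. Let $g$ be the least index with $W_g\ge t_a$. Then $g\le f_{a+1}$ because $t_{a+1}\ge2t_a$, and $g\le i_a$ by (3). The items $f_a,\dots,g$ weigh at least $t_a/2$ together, and less than $t_a/R$ each. So there are more than $R/2$ of them, which gives the claim.

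Now count the territories containing a given index $q$. By the claim, at most $2k/R+1$ of them have $f_a>q-k$. Each of the others has $f_a\le q-k<i_a$, so by (4)
$$t_a/2<W_{q-k}<kt_a/R .$$
This confines $t_a$ to a range whose endpoints have ratio $2k/R\le k$. Such a range contains at most $1+\log k$ representatives.

A family of intervals in which every point is covered at most $N$ times splits into $N$ families of pairwise disjoint intervals. We thus obtain $N\le2k/R+\log k+2$ plans such that, by Lemma 2, at each critical level $t$ one of them achieves more than $t/4$.

Draw round robin with probability $R/(R+4N)$, and each of the $N$ plans with probability $4/(R+4N)$. At every level $t$, critical or not, the expected value is at least $t/(R+4N)$. Finally, $R+4N\le4\sqrt{2k}+4\log k+10$. ∎

### 4.5 Bounded item weights

One might suspect that large prices require items comparable to the whole capacity. In fact they already occur when the items are comparable to the equal share $c/k$.

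**Theorem 14.** *If $\alpha<1/k$, then $\mathrm{PoO}_1(\alpha)\le1/(1-k\alpha)$. If $\kappa=k-\lceil1/\alpha\rceil\ge1$, then*
$$
\mathrm{PoO}_1(\alpha)\ge\kappa,\qquad
\mathrm{PoO}_r(\alpha)\ge\frac{\kappa/r}{4\log(\kappa/r)}\ \ \text{for } r\le\kappa/2,\qquad
\mathrm{PoO}_L(\alpha)\ge\frac{\lfloor\sqrt\kappa\rfloor}{2}.
$$
*In particular, the orders of growth in Theorems 6, 11 and 13 hold for every $\alpha\ge2/k$.*

*Proof.* Let $\alpha<1/k$. If $W_n\le w_n/\alpha$, then all items fit at every admitted capacity, and one plan is optimal for all of them.

Otherwise use round robin, under which the total weights owned by any two agents differ by at most $w_n$. For an admitted capacity $c$ put $v=\min\{c,W_n\}/k$. Then $v\ge M(c)$ and $w_n\le k\alpha v$. Every agent owns at least $v-w_n$, so by dropping items one at a time it can select a bundle with weight in $[v-w_n,v]$. These bundles form a solution of value at least $(1-k\alpha)v$.

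For the lower bounds, use Example 5 with $s=\kappa$. Use Examples 9 and 12 with $\kappa$ in place of $k$ in the choice of $s$ and $B$, so that $Bs\le\kappa$. Every capacity in these examples is then at least $(k-\kappa)w_n\ge w_n/\alpha$, and so it is admitted.

For $\alpha\ge2/k$ we have $\kappa\ge\lfloor k/2\rfloor$, and restricting the capacities does not affect the upper bounds. ∎

## 5 Conclusions

We compared the two scenarios of the Fair Subset Sum Problem when the owners are chosen before the capacity is known. The worst-off agent may lose a factor $k$ with one plan, and about $k/2$ with two. From three plans on a logarithmic gain appears. Its size is governed by one mechanism: concentrating a block of items multiplies the number of agents that depend on the lighter blocks. This gives both the product bound of Lemma 4 and the growth estimate (9).

Several questions remain. We have not determined the leading constants for lotteries or for $r\ge3$, nor the behaviour of the price for $r\gg k$, where we only show that it is bounded. Apart from round robin, our plans are defined through the levels of the instance, and we have not addressed their efficient computation. It would also be natural to ask whether a few plans can preserve both the maximin value and the total utility of the shared fair solution.

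## References

[1] Albers S., W. Gálvez, M. Janke (2021). Machine covering in the random-order model, arXiv:2110.09161.

[2] Albers S., M. Hellwig (2013). Online makespan minimization with parallel schedules, arXiv:1304.5625.

[3] Azar Y., L. Epstein (1998). On-line machine covering, *Journal of Scheduling*, 1(2), 67–77.

[4] Bertsimas D., V. Farias, N. Trichakis (2011). The price of fairness, *Operations Research*, 59(1), 17–31.

[5] Cao Y., Y. Ding, D. Granot (2023). Tight bounds for the price of fairness, arXiv:2311.18339.

[6] Caragiannis I., C. Kaklamanis, P. Kanellopoulos, M. Kyropoulou (2012). The efficiency of fair division, *Theory of Computing Systems*, 50(4), 589–610.

[7] Disser Y., M. Klimm, N. Megow, S. Stiller (2017). Packing a knapsack of unknown capacity, *SIAM Journal on Discrete Mathematics*, 31(3), 1477–1497.

[8] Gupta S., J. Moondra, M. Singh (2023). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230.

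[9] Nicosia G., A. Pacifici, U. Pferschy (2015). Price of Fairness for allocating a bounded resource, arXiv:1508.05253.

[10] Woeginger G.J. (1997). A polynomial-time approximation scheme for maximizing the minimum machine completion time, *Operations Research Letters*, 20(4), 149–154.
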